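\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.03in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ene}{\mathcal{E}}

\title{A Square-Root Proof of the \emph{Stopping Time} Convergence Rate of Stochastic Gradient Descent with Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Feng, Jiang, Wang and Ying proved that, on smooth convex objectives with sub-Gaussian noise, stochastic gradient descent with momentum has error $O\big(\log(e/\beta)\log(\tau+2)/\sqrt{\tau}\big)$ with probability $1-\beta$ at any stopping time $\tau$. We give a short, self-contained proof of this theorem. The proof: 1.~Needs no large deviation lemma for almost super-martingales, and no union bound. 2.~Gives explicit constants that are linear in the noise level $\sigma^2$. The idea is to follow the square root of the Lyapunov function. The square root is a norm, so its response to noise is bounded independently of the current state.
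\end{abstract}

\section{Introduction}

A stochastic algorithm is usually halted by a rule that looks at the run itself, and an error bound for a fixed iteration does not cover such a rule. Feng, Jiang, Wang and Ying \cite{feng2025} obtained a bound that does, for a variant of Stochastic Gradient Descent with Momentum (SGDM). Their rate $\log\tau/\sqrt{\tau}$ saves a logarithm over the rate obtained from the fixed-time results of \cite{liu2023,liu2024} by a union bound. The purpose of this note is to prove their theorem more simply.

\subsection{The Time-Uniform Perspective}

Let $\{x_k\}_k$ be the iterates of a method that minimizes $f$, and let $f^*=\min f$. To bound the error at a random time, it is enough to find a boundary $U$ such that
\begin{align}\label{eq:uniform}
\Pr\big(f(x_k)-f^*\le U(\beta,k)\ \text{for all } k\in\N_+\big)\ge 1-\beta .
\end{align}
On this event, $f(x_\tau)-f^*\le U(\beta,\tau)$ however $\tau$ is chosen. For SGDM, a bound of the form \eqref{eq:uniform} follows once a quadratic Lyapunov function $\ene(k)$ is shown to stay bounded along the whole run.

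\subsection{Existing Proofs and Their Limitations}

The obstacle to bounding $\ene(k)$ is a feedback loop. The noise in $\ene(k)-\ene(k-1)$ scales with $\sqrt{\ene(k-1)}$, which is the quantity one is trying to control. In \cite{feng2025}, the loop is closed by a large deviation lemma for almost super-martingales. That lemma splits $\ene(k)$ into two processes, reweights one by infinite products, and bounds the other by a second concentration inequality. Related analyses use a sequence of decreasing weights \cite{liu2023}, or feed each bound into the construction of the next \cite{bonnerjee2026}; see Section \ref{sec:existing}. This suggests a question:

\begin{quote}
\textbf{(Q)} \emph{Is there a way to measure progress in which the feedback loop does not appear?}
\end{quote}

\subsection{Our results}

There is: one takes a square root. This gives Theorem 1 of \cite{feng2025} in the following form, for the same algorithm and learning rate, and under the same assumptions.

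\begin{theorem}\label{thm:main}
Let $f:\R^n\to\R$ be convex and $L$-smooth with a minimizer $x^*$, and let the stochastic gradients be unbiased and $\sigma$-sub-Gaussian (Assumptions \ref{as:f} and \ref{as:noise} below). Run SGDM \eqref{eq:SGDM} with $\eta_k=\frac{1}{16L^2\log^2(k+2)}$, and put
\begin{align*}
R=\|x_0-x^*\|,\qquad C_1=4LR^2+\frac{9\sigma^2}{L},\qquad C_2=\frac{9\sigma^2}{L}.
\end{align*}
Then, for every $\beta\in(0,1)$,
\begin{align*}
\Pr\left(f(x_k)-f^*\le\frac{\big(C_1+C_2\log\frac1\beta\big)\log(k+2)}{\sqrt{k+1}}\ \text{ for all } k\in\N_+\right)\ge1-\beta .
\end{align*}
Consequently, for every $\N_+$-valued random time $\tau$, and in particular for every stopping time,
\begin{align*}
\Pr\left(f(x_\tau)-f^*\le\frac{\big(C_1+C_2\log\frac1\beta\big)\log(\tau+2)}{\sqrt{\tau+1}}\right)\ge1-\beta .
\end{align*}
\end{theorem}

A change of learning rate yields Proposition 1 of \cite{feng2025} as well.

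\begin{proposition}\label{prop}
In the setting of Theorem \ref{thm:main}, take instead $\eta_k=\frac{1}{16AL^2\log^{1+\varepsilon}(k+2)}$, where $\varepsilon\in(0,1]$ and $A\ge1$. For every $\beta\in(0,1)$, with probability at least $1-\beta$,
\begin{align*}
f(x_k)-f^*\le\sqrt{A}\left(4LR^2+\frac{9\sigma^2}{A\varepsilon L}\log\frac e\beta\right)\frac{\log^{\frac{1+\varepsilon}{2}}(k+2)}{\sqrt{k+1}}
\end{align*}
holds for all $k\in\N_+$, and hence at any $\N_+$-valued random time.
\end{proposition}

\begin{table}[t]
\centering
\caption{What the two proofs of Theorem \ref{thm:main} use and what they give. Both apply Ville's inequality once.}
\label{tab}
\medskip
\begin{tabular}{|l|c|c|}
\hline
 & Feng et al.\ \cite{feng2025} & \textbf{This work}\\
\hline
Processes to be controlled & two, joined by a union bound & one\\
\hline
Scale in the exponent & varies in time (infinite products) & constant\\
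\hline
Compensator & random & deterministic\\
\hline
Probabilistic lemmas & three & one, on a single random vector\\
\hline
Growth of $C_1,C_2$ in $\sigma^2$ & faster than any power & linear\\
\hline
\end{tabular}
\end{table}

\begin{remark}
The learning rate in \cite[Proposition 1]{feng2025} corresponds to a fixed $A$, and the bound there carries the factor $\exp(\sigma^2\zeta(1+\varepsilon))\,\zeta(1+\varepsilon)^2$. Proposition \ref{prop} has the smaller factor $1/\varepsilon\le\zeta(1+\varepsilon)$. The choice $A=1/\varepsilon$ lowers it to $1/\sqrt{\varepsilon}$.
\end{remark}

Apart from Ville's inequality, the only probabilistic input is the following estimate for one random vector.

\begin{lemma}\label{lem:root}
Let $c\ge1$, $s>0$ and $w\in\R^n$. If a random vector $Z\in\R^n$ satisfies $\E Z=0$ and $\E\exp(\|Z\|^2/s)\le e$, then
\begin{align*}
\E\exp\Big(\sqrt{c+\|w+Z\|^2}\Big)\le\exp\Big(\sqrt{c+\|w\|^2}+\tfrac32 s\Big).
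\end{align*}
\end{lemma}

\begin{remark}\label{rem:credit}
The cost $\frac32s$ depends on neither $w$ nor $c$, and this is what answers \textbf{(Q)}. The exponential of a smoothed norm is a known test function for Langevin algorithms \cite{durmus2017,brosse2019}. For Gaussian $Z$, an estimate of this type appears in \cite[proof of Proposition 3]{brosse2019}, where it is derived from the Lipschitz property of the norm, Jensen's inequality and the log-Sobolev inequality. We keep the first two ingredients. In place of the third we use a Taylor expansion, as in textbook treatments of sub-Gaussian variables \cite{vershynin2018}.
\end{remark}

\subsection{Highlight of Contributions}

The rates above are due to Feng et al.\ \cite{feng2023,feng2025}, as is the Lyapunov function, up to a small change of weight. Our contribution is the proof. We split a step of SGDM into a noiseless move, which does not increase $\ene$, and a centered perturbation inside the norm $\sqrt{\ene}$. Lemma \ref{lem:root} then gives a super-martingale directly. Table \ref{tab} lists what is saved.

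\medskip
\noindent\textbf{Paper Organization.} Section \ref{sec:main} contains the proofs. Section \ref{sec:existing} compares them with earlier arguments, and Section \ref{sec:prior} discusses related work. Appendix \ref{app} proves the two textbook facts that we use.

\section{Main Results}\label{sec:main}

Starting from a non-random point $x_1=x_0\in\R^n$, the algorithm of \cite{feng2025} is
\begin{align}\label{eq:SGDM}
x_{k+1}=x_k+\frac{k}{k+2}(x_k-x_{k-1})-\frac{2\sqrt{\eta_k}}{(k+2)\sqrt{k}}\,g(x_k,\xi_k),\qquad k\in\N_+ .
\end{align}
Here $\{\eta_k\}_k$ is a deterministic learning rate and $g(x_k,\xi_k)$ is a stochastic gradient. Let $\F_k=\sigma(\xi_1,\dots,\xi_k)$, so that $x_k$ is $\F_{k-1}$-measurable, and write $\theta_k=\nabla f(x_k)-g(x_k,\xi_k)$ for the noise.

\begin{assumption}\label{as:f}
The objective $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $f^*=\min f=f(x^*)$ for some $x^*\in\R^n$.
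\end{assumption}

\begin{assumption}\label{as:noise}
For some $\sigma>0$ and all $k\in\N_+$, we have $\E[\theta_k\mid\F_{k-1}]=0$ and $\E[\exp(\|\theta_k\|^2/\sigma^2)\mid\F_{k-1}]\le e$.
\end{assumption}

The variance bound that is also assumed in \cite{feng2025} follows from Assumption \ref{as:noise} by Jensen's inequality.

For $k\in\N_+$, set $\alpha_k=2\sqrt{\eta_k/k}$ and $\varphi_k=x_k-x^*+k(x_k-x_{k-1})$, and set $\alpha_0=1/L$. Multiplying \eqref{eq:SGDM} by $k+2$ shows that $\varphi_{k+1}=\varphi_k-\alpha_k g(x_k,\xi_k)$, that is,
\begin{align}\label{eq:split}
\varphi_{k+1}=w_k+\alpha_k\theta_k,\qquad\text{where } w_k=\varphi_k-\alpha_k\nabla f(x_k).
\end{align}
With $\Delta_k=f(x_k)-f^*$, the Lyapunov function is
\begin{align*}
\ene(k)=\|\varphi_{k+1}\|^2+b_k,\qquad\text{where } b_k=2(k+1)\alpha_k\Delta_k\ge0,\qquad k\ge0 .
\end{align*}
The next lemma says that a step without noise would not increase it.

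\begin{lemma}\label{lem:descent}
Under Assumption \ref{as:f}, if $1/L=\alpha_0\ge\alpha_1\ge\dots>0$, then $\|w_k\|^2+b_k\le\ene(k-1)$ for all $k\in\N_+$.
\end{lemma}

Thus one step of SGDM has two properties, and they match the two sides of Lemma \ref{lem:root}.
\begin{itemize}
\item \textbf{(P1)} By \eqref{eq:split}, $\ene(k)=\|w_k+\alpha_k\theta_k\|^2+b_k$, where $w_k$ and $b_k$ are $\F_{k-1}$-measurable.
\item \textbf{(P2)} With $\theta_k$ replaced by $0$, this expression is at most $\ene(k-1)$.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:descent}]
The standard inequality for smooth convex functions (Lemma \ref{lem:smooth}) and convexity give, respectively,
\begin{align*}
\langle\nabla f(x_k),x_k-x^*\rangle\ge\Delta_k+\tfrac1{2L}\|\nabla f(x_k)\|^2,\qquad
\langle\nabla f(x_k),x_k-x_{k-1}\rangle\ge\Delta_k-\Delta_{k-1}.
\end{align*}
Adding $k$ times the second to the first bounds $\langle\nabla f(x_k),\varphi_k\rangle$ from below. As $\alpha_k\le1/L$, we get
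\begin{align*}
\|w_k\|^2&=\|\varphi_k\|^2-2\alpha_k\langle\nabla f(x_k),\varphi_k\rangle+\alpha_k^2\|\nabla f(x_k)\|^2
\le\|\varphi_k\|^2-2(k+1)\alpha_k\Delta_k+2k\alpha_k\Delta_{k-1}.
\end{align*}
Since $\alpha_k\le\alpha_{k-1}$, the right side is at most $\|\varphi_k\|^2-b_k+b_{k-1}=\ene(k-1)-b_k$.
\end{proof}

\subsection{A Square-Root Super-martingale Analysis}

We now prove the one-step estimate and then apply it along the trajectory.

\begin{proof}[Proof of Lemma \ref{lem:root}]
Let $D=\sqrt{c+\|w+Z\|^2}-\sqrt{c+\|w\|^2}$. Both roots are Euclidean norms in $\R^{n+1}$, so $|D|\le\|Z\|$ by the triangle inequality. Jensen's inequality gives $\E\|Z\|^2\le s$ and then, since $\E Z=0$ and $c\ge1$,
\begin{align*}
\E D\le\sqrt{c+\|w\|^2+s}-\sqrt{c+\|w\|^2}\le s/2 .
\end{align*}
Put $T=\|Z\|^2/(2s)$. Then $|D|\le s/2+T$ and $D^2/2\le sT\le se^{T-1}$, so Taylor's theorem gives
\begin{align*}
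e^D\le1+D+\tfrac12D^2e^{|D|}\le1+D+se^{s/2}e^{2T-1}.
\end{align*}
By hypothesis $\E e^{2T-1}\le1$. Hence $\E e^D\le1+s/2+se^{s/2}\le(1+s)e^{s/2}\le e^{3s/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\{\alpha_k\}_k$ be any deterministic sequence as in Lemma \ref{lem:descent} with $V=\sigma^2\sum_{k\ge1}\alpha_k^2<\infty$, and fix $\lambda>0$. Apply Lemma \ref{lem:root} to the conditional law of $Z=\lambda\alpha_k\theta_k$ given $\F_{k-1}$, with $c=1+\lambda^2b_k$, $w=\lambda w_k$ and $s=\lambda^2\sigma^2\alpha_k^2$. By \textbf{(P1)} and \textbf{(P2)}, it shows that
\begin{align}\label{eq:N}
N(k)=\exp\left(\sqrt{1+\lambda^2\ene(k)}-\frac32\lambda^2\sigma^2\sum_{l=1}^k\alpha_l^2\right)
\end{align}
satisfies $\E[N(k)\mid\F_{k-1}]\le N(k-1)$. By Ville's inequality (Lemma \ref{lem:ville}), with probability at least $1-\beta$ we have $N(k)\le N(0)/\beta$ for all $k$. On this event, take logarithms and use $u\le\sqrt{1+u^2}\le1+u$ for $u\ge0$ to obtain
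\begin{align*}
\sqrt{\ene(k)}\le\sqrt{\ene(0)}+\frac32\lambda V+\frac1\lambda\log\frac e\beta
=\sqrt{\ene(0)}+\sqrt{6V\log\frac e\beta},
\end{align*}
where we have chosen $\lambda^2=\frac{2}{3V}\log\frac e\beta$. Now $b_k\le\ene(k)$, and $\ene(0)=R^2+2\Delta_0/L\le2R^2$ by Lemma \ref{lem:smooth}. Squaring, with $(u+v)^2\le 2u^2+2v^2$, we conclude that
\begin{align}\label{eq:general}
\Pr\left(f(x_k)-f^*\le\frac{2R^2+6V\log\frac e\beta}{(k+1)\alpha_k}\ \text{ for all }k\in\N_+\right)\ge1-\beta .
\end{align}

It remains to insert the learning rate. Since $\log3>1$, for $\varepsilon\in(0,1]$ we have
\begin{align}\label{eq:series}
\sum_{k\ge1}\frac1{k\log^{1+\varepsilon}(k+2)}\le1+\frac12+\frac13+\int_3^\infty\frac{dx}{x\log^{1+\varepsilon}x}\le2+\frac1\varepsilon\le\frac3\varepsilon .
\end{align}
In the theorem, $\alpha_k=1/\big(2L\sqrt k\log(k+2)\big)$, which is decreasing and less than $1/L$. By \eqref{eq:series} with $\varepsilon=1$,
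\begin{align*}
V\le\frac{3\sigma^2}{4L^2},\qquad\text{and also}\qquad\frac1{(k+1)\alpha_k}\le\frac{2L\log(k+2)}{\sqrt{k+1}} .
\end{align*}
So \eqref{eq:general} gives the first claim. On the same event the bound holds at $k=\tau$, which is the second claim.
\end{proof}

The proposition is another instance of \eqref{eq:general}.

\begin{proof}[Proof of Proposition \ref{prop}]
Here $\alpha_k=1/\big(2L\sqrt{Ak}\,\log^{\frac{1+\varepsilon}2}(k+2)\big)$ is again decreasing and less than $1/L$. By \eqref{eq:series}, $V\le3\sigma^2/(4A\varepsilon L^2)$. Substitute these into \eqref{eq:general} and use $\sqrt k/(k+1)\le1/\sqrt{k+1}$.
\end{proof}

\section{Stopping time convergence based on existing arguments}\label{sec:existing}

To see where the saving comes from, suppose that we expand the square in \textbf{(P1)} instead of taking a root. This gives
\begin{align}\label{eq:expanded}
\ene(k)-\ene(k-1)\le2\alpha_k\langle w_k,\theta_k\rangle+\alpha_k^2\|\theta_k\|^2,\qquad\|w_k\|^2\le\ene(k-1).
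\end{align}
The probabilistic argument of \cite{feng2025} starts from an inequality of this form, and it meets two difficulties. The first noise term has a variance that grows with $\ene(k-1)$, so the exponential moment of $\ene(k)$ is bounded by that of $\ene(k-1)$ only at a larger parameter. The second noise term is quadratic and has heavier tails than the first.

To handle them, \cite{feng2025} sets $a_k=4\alpha_k^2$, $S(k)=\sum_{l=1}^ka_l\|\theta_l\|^2$ and $\gamma_2=\prod_{l\ge1}(1+\sigma^2a_l)$. A moment generating function lemma is used to show that, for small $t>0$ and their version of $\ene$,
\begin{align*}
\exp\left(t\big(\ene(k)-S(k)\big)\prod_{l>k}(1+\sigma^2a_l)-t\sigma^2\gamma_2\sum_{l=1}^ka_lS(l-1)\right)
\end{align*}
is a super-martingale. Its weights and random compensator then have to be removed. A further lemma bounds $\sup_kS(k)$, and a union bound joins the two estimates. The product $\gamma_2$, which grows faster than any power of $\sigma/L$, remains in the final constants.

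Both difficulties are created by the square. After the root is taken, the two noise terms in \eqref{eq:expanded} become one increment, of size at most $\alpha_k\|\theta_k\|$. This is why the single process \eqref{eq:N} suffices. The $1$ under the root keeps the mean of that increment of order $\alpha_k^2$ even when $\ene$ is close to zero. The abstract almost super-martingale lemma of \cite{feng2025} is neither used nor reproved.

Two other approaches also retain the feedback. Liu et al.\ \cite{liu2023} absorb the state-dependent variance into a recursively chosen sequence of weights, and obtain fixed-time bounds. Bonnerjee and Ramdas \cite{bonnerjee2026} unroll a one-step recursion, bound the weighted noise sum by mixture, stitching or betting boundaries, and build each envelope from the preceding ones. Their framework covers momentum methods and gives data-dependent envelopes, which they report to be sharper than those of \cite{feng2025}. We do not pursue data-dependent bounds.

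\section{Prior Arts}\label{sec:prior}

The closest work is \cite{feng2025}, together with its precursor \cite{feng2023}, which already contains a time-uniform bound of order $\log k/\sqrt k$ for SGDM. The main lemma of \cite{feng2025} is a quantitative form of the theorem of Robbins and Siegmund \cite{robbins1971}.

Each half of our proof has a history. The change of variables \eqref{eq:split} views the momentum iterates as running averages of a sequence that takes plain gradient steps. This view goes back to \cite{nesterov2015,cutkosky2019}. Sebbouh, Gower and Defazio \cite{sebbouh2021} used it with a Lyapunov function of the same kind to obtain almost sure rates, and Lemma \ref{lem:descent} is the noiseless part of the computations in \cite{sebbouh2021,feng2025}. On the probabilistic side, the test function comes from the sampling literature \cite{durmus2017,brosse2019}, as explained in Remark \ref{rem:credit}. Pinelis \cite{pinelis1994} used its relative $\cosh(\lambda\|\cdot\|)$ to prove dimension-free maximal inequalities for vector-valued martingales. We are not aware of an earlier proof of Theorem \ref{thm:main} along these lines.

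Time-uniform guarantees are now known in several neighboring settings. Chen, Feng and Wang \cite{chen2026} and Pham, Rinaldo and Sarkar \cite{pham2025} obtain rates of order $\log\log k/k$ under strong convexity or similar contraction. Aolaritei and Jordan \cite{aolaritei2025} derive stopping rules for SGD from confidence sequences. For SGD without momentum on smooth convex objectives, Li, Chen and Wang \cite{li2026} show that a rate $h(k)/\sqrt k$, with $h(k)=o(\sqrt k)$ eventually nondecreasing, is achievable by a deterministic schedule exactly when $\sum_k1/(kh(k)^2)<\infty$. Their upper bound uses dyadic epochs and a conditional restart inequality. For SGDM, and any nondecreasing $h\ge1$ with this summability property, the rate $h(k)/\sqrt k$ follows from \eqref{eq:general} with $\alpha_k=1/(2L\sqrt k\,h(k))$.

\section{Conclusion}

The stopping time convergence rate of SGDM follows from a noiseless descent inequality, an estimate for one random vector, and Ville's inequality. The probabilistic part of the proof uses only \textbf{(P1)} and \textbf{(P2)}. It therefore applies to any method whose noiseless step does not increase a Lyapunov function, and whose noise enters that function additively inside a squared Euclidean norm.

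\appendix

\section{Auxiliary lemmas}\label{app}

The following two facts are classical, and \cite{feng2025} also relies on them. We prove them so that the note depends on no outside result.

\begin{lemma}\label{lem:smooth}
Under Assumption \ref{as:f}, every $x\in\R^n$ satisfies
\begin{align*}
f(x)-f^*\le\frac L2\|x-x^*\|^2\qquad\text{and}\qquad
\langle\nabla f(x),x-x^*\rangle\ge f(x)-f^*+\frac1{2L}\|\nabla f(x)\|^2 .
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
For the first inequality, integrate $\nabla f$ along the segment from $x^*$ to $x$, using $\nabla f(x^*)=0$ and the Lipschitz bound. For the second, let $y=x^*+\nabla f(x)/L$. Convexity and the first inequality give
\begin{align*}
f(x)+\langle\nabla f(x),y-x\rangle\le f(y)\le f^*+\frac1{2L}\|\nabla f(x)\|^2,
\end{align*}
which rearranges to the claim.
\end{proof}

\begin{lemma}[Ville \cite{ville1939}]\label{lem:ville}
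Let $\{N(k)\}_{k\ge0}$ be a nonnegative super-martingale with $N(0)>0$ non-random. Then $\Pr\big(N(k)>N(0)/\beta\text{ for some }k\big)\le\beta$ for every $\beta\in(0,1)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:ville}]
Let $\rho$ be the first $k$ with $N(k)>N(0)/\beta$. The process stopped at $\rho$ is a nonnegative super-martingale, so $N(0)\ge\E N(\rho\wedge m)\ge\Pr(\rho\le m)\,N(0)/\beta$ for every $m$. Let $m\to\infty$.
\end{proof}

\end{document}
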